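# A SHORT PROOF OF CONVERGENCE OF THE DUAL VARIABLE ALGORITHMS FOR THE SPLIT COMMON FIXED POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhao proved weak and strong convergence theorems for two self-adaptive dual variable algorithms. Their theorems concern consistent split common fixed point problems in Hilbert spaces, with demicontractive operators that satisfy the demiclosedness principle. We give short, self-contained proofs of both at full strength. After the dual variable is rescaled, one identity shows that the dual step is a projection onto a half-space containing the solutions. The same argument allows every contraction constant below $1$ in the viscosity algorithm, and it enlarges the range of the relaxation parameter.

**Keywords.** Demicontractive operator; Dual variable; Fejér monotonicity; Split common fixed point problem; Viscosity method.

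## 1. INTRODUCTION

All Hilbert spaces in this paper are real. The arrows $\to$ and $\rightharpoonup$ indicate strong and weak convergence, and $F(S)$ is the fixed point set of a mapping $S:H\to H$. We call $I-S$ *demiclosed at the origin* if $x_k\rightharpoonup x$ and $(I-S)x_k\to0$ imply $x\in F(S)$. For $\beta<1$, we call $S$ *$\beta$-demicontractive* if $F(S)\ne\emptyset$ and
$$\|Sx-q\|^2\le\|x-q\|^2+\beta\|x-Sx\|^2,\qquad x\in H,\ q\in F(S).$$
For $\alpha>0$ put $S_\alpha=I-\alpha(I-S)$. Expanding the square on the left turns this inequality into the equivalent form
$$2\langle x-S_\alpha x,\,x-q\rangle\ge\frac{1-\beta}{\alpha}\|x-S_\alpha x\|^2,\qquad x\in H,\ q\in F(S).\tag{1.1}$$

Given a bounded linear operator $A:H_1\to H_2$ and mappings $U:H_1\to H_1$ and $T:H_2\to H_2$, the split common fixed point problem (SCFP) asks for a point of
$$\Gamma=\{q\in F(U): Aq\in F(T)\}.$$
The problem goes back to Censor and Segal [1], whose iteration
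$$x_{k+1}=U(x_k-\gamma A^*(I-T)Ax_k)$$
needs an estimate of $\|A\|$. Cui and Wang [2] treated demicontractive operators with a stepsize computed from the current iterate; see also Cegielski [3]. Zhao and Hou [4] used a dual variable for the SCFP with averaged operators, in the manner of the primal-dual method of Chen, Huang and Zhang [5].

For demicontractive operators, Wang and Zhao proved that a dual variable algorithm converges weakly [6, Theorem 3.1] and that its viscosity version converges strongly [6, Theorem 4.1]. Their proofs are the only earlier ones known to us. They estimate $\|x_k-q\|^2+\lambda\|v_k\|^2$ by a chain of expansions, where $v_k$ is the dual variable and $\lambda\in(0,1]$ is a parameter. For strong convergence they then derive two recursive inequalities and combine them by a lemma of He and Yang [7].

We keep the classical plan of decreasing distances and demiclosedness, and make two simplifications.

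- We work with the point $(x_k,\sqrt{\lambda(1-\lambda)}\,v_k)$. In these coordinates the dual step is a projection onto a half-space, and the single identity (3.5) replaces the chain of expansions.
- For strong convergence we use one recursion, whose error term retains the decrease of the distance. This removes the lemma of [7], and the contraction constant need no longer be at most $1/\sqrt2$.

The only outside facts used are weak sequential compactness of bounded sets, the projection theorem and Banach's contraction principle.

Several ingredients have earlier sources. The weight $\lambda(1-\lambda)$ is a special case of the metric with which Combettes, Condat, Pesquet and Vũ [8, Section 4.3] view the method of [5] as a forward-backward iteration; compare He and Yuan [9]. The result of [8] concerns convex minimization and a nondegenerate metric. We observe that this weight also works under the one-point inequality (1.1), including the degenerate case $\lambda=1$. The estimate (3.4) for the primal step is essentially [2, Lemma 2.5] and [3, Theorem 8]. The viscosity method is Moudafi's [10], and Aoyama and Kohsaka [11] studied it for general sequences of quasi-nonexpansive mappings. Moving the decrease into the error term is a device that we recall from work on Halpern-type methods for split problems, although we have not traced its first use.

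Section 2 proves three standard lemmas. Sections 3 and 4 contain the weak and the strong convergence theorem. Section 5, which those proofs do not need, enlarges the range of $\alpha$ and shows that the new upper bound cannot be raised in the weak theorem.

## 2. PRELIMINARIES

**Lemma 2.1** (Opial [12]). *Let $C$ be a nonempty subset of a Hilbert space. If $\|z_k-p\|$ converges for each $p\in C$ and all weak cluster points of $\{z_k\}$ lie in $C$, then $\{z_k\}$ converges weakly to a point of $C$.*

*Proof.* The sequence is bounded. If $p,p'$ are weak cluster points, then $\|z_k-p'\|^2-\|z_k-p\|^2$ converges, and hence so does $\langle z_k,p-p'\rangle$. Thus $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. □

**Lemma 2.2** (see Xu [13]). *Let $s_k\ge0$ and $s_{k+1}\le(1-t_k)s_k+t_k\delta_k$, where $t_k\in[0,1]$, $\sum_k t_k=\infty$ and $\limsup_k\delta_k\le0$. Then $s_k\to0$.*

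*Proof.* Given $\varepsilon>0$, take $K$ with $\delta_k\le\varepsilon$ for $k\ge K$. Then $s_{n+1}-\varepsilon\le(s_K-\varepsilon)\prod_{k=K}^n(1-t_k)\to0$. □

**Lemma 2.3.** *If $S$ is demicontractive, then $F(S)$ is closed and convex.*

*Proof.* For each $x$, the points $q\in H$ satisfying the inequality in (1.1) form a closed convex set. The intersection of these sets contains $F(S)$. Taking $x=q$ shows that it equals $F(S)$. □

## 3. THE WEAK CONVERGENCE THEOREM

The standing assumptions are the following.

**(A1)** $A:H_1\to H_2$ is bounded and linear, and $\Gamma\neq\emptyset$.

**(A2)** $U$ is $\beta_1$-demicontractive, $T$ is $\beta_2$-demicontractive, and $I-U$ and $I-T$ are demiclosed at the origin.

**(A3)** $0<\lambda\le1$, $\ 0<\alpha\le\frac{1-\beta_1}{2}$, and $0<\inf_k\rho_k\le\sup_k\rho_k<\frac{1-\beta_2}{\alpha}$.

These follow from the hypotheses of [6]. There the bound on $\alpha$ is strict, and every $\rho_k$, as well as $\liminf\rho_k$ and $\limsup\rho_k$, lies in $(0,\frac{1-\beta_2}{\alpha})$.

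**Algorithm 3.1** ([6]). Choose $x_0,v_0\in H_1$ and $\gamma>0$. From $(x_k,v_k)$ compute
$$\begin{cases}
e_k=(I-T_\alpha)Ax_k,\quad y_k=x_k-\gamma_kA^*e_k,\\
w_k=y_k+(1-\lambda)v_k,\quad \bar v_k=(I-U_\alpha)w_k,\quad \bar x_k=y_k-\lambda\bar v_k,
\end{cases}\tag{3.1}$$
where $\gamma_k=\rho_k\|e_k\|^2/\|A^*e_k\|^2$ if $e_k\ne0$, and $\gamma_k=\gamma$ otherwise. Set $x_{k+1}=\bar x_k$ and $v_{k+1}=\bar v_k$.

For $q\in\Gamma$, inequality (1.1) for $T$ reads
$$2\langle A^*e_k,\,x_k-q\rangle\ge\frac{1-\beta_2}{\alpha}\|e_k\|^2.\tag{3.2}$$
Hence $e_k\neq0$ forces $A^*e_k\ne0$, and $\gamma_k$ is well defined. Whether or not $e_k$ vanishes,
$$\gamma_k\|A^*e_k\|^2=\rho_k\|e_k\|^2.\tag{3.3}$$

Put $\sigma=\sqrt{\lambda(1-\lambda)}$. In $H_1\times H_1$, with its usual inner product, the two lines of (3.1) are the two moves
$$z_k=(x_k,\sigma v_k)\ \longmapsto\ u_k=(y_k,\sigma v_k)\ \longmapsto\ \bar z_k=(\bar x_k,\sigma\bar v_k).$$
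With $c=\frac{1-\beta_2}{\alpha\sup_k\rho_k}-1>0$, we measure their lengths by
$$r_k=c\|z_k-u_k\|^2+\|u_k-\bar z_k\|^2=c\|x_k-y_k\|^2+\lambda^2\|\bar v_k\|^2+\sigma^2\|v_k-\bar v_k\|^2.$$
The next lemma does not depend on how $(x_{k+1},v_{k+1})$ is chosen, so it serves for both theorems.

**Lemma 3.1.** *Assume* (A1)–(A3), *and apply* (3.1) *to an arbitrary sequence $\{(x_k,v_k)\}$.*

(a) *For every $p\in\Gamma\times\{0\}$, we have $\|\bar z_k-p\|^2\le\|z_k-p\|^2-r_k$.*

(b) *Along any subsequence on which $r_k\to0$, we have $\bar v_k\to0$ and $\bar z_k-z_k\to0$, and all weak cluster points of $z_k$ lie in $\Gamma\times\{0\}$.*

*Proof.* (a) Write $p=(q,0)$. By (3.3), $\|x_k-y_k\|^2=\gamma_k\rho_k\|e_k\|^2$. Multiplying (3.2) by $\gamma_k$ therefore gives $2\langle x_k-y_k,x_k-q\rangle\ge(1+c)\|x_k-y_k\|^2$, which is the same as
$$\|u_k-p\|^2\le\|z_k-p\|^2-c\|z_k-u_k\|^2.\tag{3.4}$$
For the second move, note that $\bar x_k+(1-\lambda)(v_k-\bar v_k)=w_k-\bar v_k$. Consequently
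$$\begin{aligned}
\langle u_k-\bar z_k,\,\bar z_k-p\rangle&=\lambda\langle\bar v_k,\bar x_k-q\rangle+\lambda(1-\lambda)\langle v_k-\bar v_k,\bar v_k\rangle\\
&=\lambda\big(\langle\bar v_k,\,w_k-q\rangle-\|\bar v_k\|^2\big).
\end{aligned}\tag{3.5}$$
This is nonnegative by (1.1) for $U$, since $(1-\beta_1)/\alpha\ge2$. Thus
$$\|\bar z_k-p\|^2\le\|u_k-p\|^2-\|u_k-\bar z_k\|^2,$$
and (a) follows from (3.4).

(b) All limits are taken along the subsequence. The formulas for $r_k$ show that $\bar z_k-z_k$, $x_k-y_k$, $\bar v_k$ and $\sigma v_k$ tend to $0$. Since $1-\lambda=\sigma^2/\lambda$, also $w_k-x_k\to0$. By (3.3),
$$\rho_k\|e_k\|^2=\|x_k-y_k\|\,\|A^*e_k\|\le\|A\|\,\|x_k-y_k\|\,\|e_k\|,$$
so $e_k\to0$. Hence $(I-U)w_k=\bar v_k/\alpha\to0$ and $(I-T)Ax_k=e_k/\alpha\to0$.

A weak cluster point of $z_k$ has the form $(q,0)$, because $\sigma v_k\to0$. Along a further subsequence $w_k\rightharpoonup q$ and $Ax_k\rightharpoonup Aq$, so demiclosedness gives $q\in\Gamma$. □

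Geometrically, the sign of (3.5) says that $\bar z_k$, if it differs from $u_k$, is the projection of $u_k$ onto a half-space containing $\Gamma\times\{0\}$.

**Theorem 3.1** ([6, Theorem 3.1]). *Under* (A1)–(A3), *the sequences of Algorithm 3.1 satisfy $v_k\to0$ and $x_k\rightharpoonup\hat x$ for some $\hat x\in\Gamma$. In particular, $(v_k,x_k)\rightharpoonup(0,\hat x)$.*

*Proof.* Here $z_{k+1}=\bar z_k$. By Lemma 3.1(a), $\|z_k-p\|$ is nonincreasing for each $p\in\Gamma\times\{0\}$, and $\sum_k r_k<\infty$. By Lemma 3.1(b), $v_{k+1}=\bar v_k\to0$ and all weak cluster points of $\{z_k\}$ lie in $\Gamma\times\{0\}$. Lemma 2.1 completes the proof. □

## 4. THE STRONG CONVERGENCE THEOREM

We now add a viscosity step to (3.1). The following result contains [6, Theorem 4.1], which is stated for contraction constants $\tau\le1/\sqrt2$.

**Theorem 4.1.** *Assume* (A1)–(A3). *Let $f:H_1\to H_1$ be a contraction with constant $\tau\in[0,1)$, and let $\theta_k\in(0,1)$ satisfy $\theta_k\to0$ and $\sum_k\theta_k=\infty$. Starting from any $x_0,v_0\in H_1$, compute $\bar x_k,\bar v_k$ by* (3.1) *and set*
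$$x_{k+1}=\theta_kf(x_k)+(1-\theta_k)\bar x_k,\qquad v_{k+1}=\theta_kf(v_k)+(1-\theta_k)\bar v_k.$$
*Then $(v_k,x_k)\to(0,x^*)$, where $x^*$ is the unique point of $\Gamma$ such that*
$$\langle f(x^*)-x^*,\,q-x^*\rangle\le0\qquad\text{for all }q\in\Gamma.\tag{4.1}$$

*Proof.* By Lemma 2.3, $\Gamma$ is closed and convex. Let $P_\Gamma$ be the projection onto it. A point $x^*\in\Gamma$ satisfies (4.1) exactly when it is fixed by the contraction $P_\Gamma f$, so $x^*$ exists and is unique. Put
$$p=(x^*,0),\qquad g=\big(f(x^*)-x^*,\ \sigma f(0)\big),\qquad h_k=\big(f(x_k)-f(x^*),\ \sigma(f(v_k)-f(0))\big).$$
Then $\|h_k\|\le\tau\|z_k-p\|$ and
$$z_{k+1}-p=\theta_kh_k+(1-\theta_k)(\bar z_k-p)+\theta_kg.\tag{4.2}$$
Lemma 3.1(a) gives
$$\|z_{k+1}-p\|\le(1-(1-\tau)\theta_k)\|z_k-p\|+\theta_k\|g\|,$$
so $\|z_k-p\|\le\max\{\|z_0-p\|,\|g\|/(1-\tau)\}$ by induction. Thus $z_k$, $\bar z_k$ and $h_k$ are bounded, and (4.2) shows that $z_{k+1}-\bar z_k\to0$.

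Let $s_k=\|z_k-p\|^2$. Apply the inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ to (4.2), with $b=\theta_kg$. Convexity of $\|\cdot\|^2$ and Lemma 3.1(a) give $\|a\|^2\le\theta_k\tau^2s_k+(1-\theta_k)(s_k-r_k)$. Therefore
$$s_{k+1}\le\big(1-(1-\tau^2)\theta_k\big)s_k+\theta_kb_k,\qquad b_k=2\langle g,z_{k+1}-p\rangle-\frac{1-\theta_k}{\theta_k}\,r_k.\tag{4.3}$$

We claim that $\limsup_kb_k\le0$. Otherwise $b_k\ge\varepsilon>0$ along a subsequence. The first term of $b_k$ is bounded and $\theta_k\to0$, so $r_k\to0$ along this subsequence. By Lemma 3.1(b), along a further subsequence $z_k$, $\bar z_k$ and hence $z_{k+1}$ converge weakly to a point $(q,0)$ with $q\in\Gamma$. By (4.1),
$$\varepsilon\le2\langle g,z_{k+1}-p\rangle\to2\langle f(x^*)-x^*,\,q-x^*\rangle\le0,$$
a contradiction.

Now (4.3) and Lemma 2.2 give $s_k\to0$. Hence $x_k\to x^*$. Moreover, $r_k\le s_k$ by Lemma 3.1(a), so $\bar v_k\to0$. Since
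$$\|v_{k+1}\|\le\tau\|v_k\|+\theta_k\|f(0)\|+\|\bar v_k\|,$$
Lemma 2.2 with $t_k=1-\tau$ gives $v_k\to0$. □

## 5. THE RANGE OF THE RELAXATION PARAMETER AND AN EXAMPLE

So far we have used only the sign of (3.5). Keeping its size gives more.

**Proposition 5.1.** *Theorems 3.1 and 4.1 remain true if the condition $0<\alpha\le\frac{1-\beta_1}{2}$ in* (A3) *is replaced by $0<\alpha<\frac{1-\beta_1}{2-\lambda}$.*

*Proof.* Let $\kappa=(1-\beta_1)/\alpha>2-\lambda$. By (1.1), twice the quantity (3.5) is at least $\lambda(\kappa-2)\|\bar v_k\|^2$. So Lemma 3.1(a) holds with the coefficient $\lambda^2$ in $r_k$ replaced by $\lambda(\kappa-2+\lambda)$. The remaining arguments need only that this coefficient is positive. □

For Theorem 3.1, no larger upper bound is possible.

**Example 5.1.** Let $\lambda\in(0,1]$, $\beta_1<1$ and $\alpha>\frac{1-\beta_1}{2-\lambda}$, so that $\kappa=(1-\beta_1)/\alpha<2-\lambda$. Take $H_1=H_2=\mathbb C$, regarded as $\mathbb R^2$, and $A=T=I$. Choose $\zeta\ne1$ on the unit circle so close to $1$ that $\lambda+2(1-\lambda)\operatorname{Re}\zeta\ge\kappa$, and put
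$$m=\frac{\lambda}{1-\zeta}+\frac{1-\lambda}{\zeta}.$$
Then $2\operatorname{Re}m=\lambda+2(1-\lambda)\operatorname{Re}\zeta\ge\kappa>0$. The linear map $Ux=x-x/(\alpha m)$ has $F(U)=\{0\}$ and
$$2\langle x-Ux,x\rangle=2\alpha(\operatorname{Re}m)\,|x-Ux|^2\ge(1-\beta_1)|x-Ux|^2.$$
Hence (A1) and (A2) hold, with $\Gamma=\{0\}$. For any choice of $\rho_k$, Algorithm 3.1 becomes
$$v_{k+1}=\frac{x_k+(1-\lambda)v_k}{m},\qquad x_{k+1}=x_k-\lambda v_{k+1}.$$
Substitution shows that $v_k=\zeta^k$ and $x_k=\lambda\zeta^{k+1}/(1-\zeta)$ solve this recursion. Neither sequence converges.
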